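\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\tth}{\boldsymbol{\theta}}
\newcommand{\gga}{\boldsymbol{\gamma}}
\newcommand{\LL}{\boldsymbol{\Lambda}}
\newcommand{\SSi}{\boldsymbol{\Sigma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sc}{\mathbb{S}}
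\newcommand{\one}{\mathbf{1}}
\newcommand{\osig}{\overline{\sigma}}
\newcommand{\usig}{\underline{\sigma}}
\newcommand{\pf}[1]{\noindent{\sc Proof of #1:}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Asymptotic Normality of Composite Quantile Estimators with Many Weak Kinks in Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a composite kink model, several conditional quantiles are continuous and piecewise linear in one covariate and share their unknown kink points. The available normal limits for longitudinal data keep the number and the sizes of the kinks fixed. We prove a Bahadur representation and a normal approximation for the global minimizer of the composite check loss when the number of kinks diverges, the slope changes shrink, and the numbers of quantile levels and of visits per subject grow. The main requirement is that the squared signal-to-noise ratio of the weakest kink diverges and exceeds a constant multiple of $\log(1/d)$, where $d$ is the smallest spacing. A lower bound shows that, with three or more kinks, no estimator can improve on this requirement except in the constant. For example, with $n$ observations, boundedly many visits and evenly spread kinks of fixed size, every estimated kink point is asymptotically normal for up to $c(n/\log n)^{1/3}$ kinks, and this order is the largest possible.
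\end{abstract}

\section{Introduction}
Longitudinal studies often ask where the effect of a covariate, such as age or body mass index, changes. Kink regression answers this question with a continuous piecewise linear curve whose break points are estimated from the data. Its least squares theory goes back to \cite{feder}; see also \cite{hansen}. A quantile version was introduced by \cite{li11} and carried over to repeated measurements by \cite{li15}. When several quantiles bend at the same place, pooling them can improve precision. \cite{zhang17} did this for independent data. \cite{wan20} did it for longitudinal data, and Theorem 2.1 of that paper gives root-$n$ normality of the composite estimator for one kink, a fixed number of levels, and a fixed nonzero slope change at every level.

Later work allows several kinks. \cite{zhong22} treated independent data and \cite{sun24} treated panel data with a common structure. The result closest to ours is that of \cite{wan23}, who proved selection consistency and asymptotic normality for longitudinal data at one quantile level, with a fixed number of kinks of fixed size. For mean regression on a regular grid, consistency and localization rates for multiple slope changes were obtained by \cite{bar19}, \cite{fea19}, \cite{zheng22} and \cite{kim24}, and \cite{do26} proved consistency for vector signals with common kinks. \cite{ng26} derived a limit law for kinks of a time-varying autoregression after local refitting. \cite{kad26} proved normality of panel coefficients once the kink dates have been recovered exactly. We are not aware of a distribution theory for jointly estimated kink points whose number diverges.

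Such a theory is needed to say how many kinks, and how faint, a sample of given size can support. Let $n$ be the number of observations and $m$ the number of kinks. Let $\Delta_s$ be the root mean square over levels of the slope change at kink $s$, and let $d_s$ be the length of the shorter adjacent segment. Let $v$ bound the number of visits of one subject in one segment. Our results are governed by
\[
\kappa^2=\min_{s\le m}\ n\Delta_s^2d_s^3/v ,
\]
which is an analogue of the energy of a mean change in \cite{ver23}.

The paper has three contributions. First, if $\kappa^2\ge C\log(1/\min_sd_s)$, every scaled coordinate of the composite estimator has a linear representation with remainder of order $\kappa^{-1/2}$. The constants do not depend on $m$, on the number of levels or on the numbers of visits, and a normal approximation follows. Second, the conclusion survives when $m$ is selected by a penalty, and it gives confidence intervals that need no density estimation. Third, both the condition on $\kappa$ and the rate of the kink estimators are optimal up to constants, including their dependence on $v$.

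The main difficulty is to avoid losing a factor $m$. Comparing the estimator with the true parameter controls only the total error over all segments, and this is informative about a single kink only when $\kappa^2$ is much larger than $m$. We compare it instead with curves in which some fitted vertices are replaced by true ones. Iterating the resulting inequality shows that the influence of noise on the fit decays geometrically with distance. The iteration is the hole-filling device of \cite{widman} from elliptic regularity theory. We also use the decay of inverses of band matrices \citep{demko}.

Section 2 gives the model and the main theorem. Section 3 treats the number of kinks, confidence intervals and the lower bounds. Section 4 discusses limitations, and all proofs are in the Appendix.

\section{Model and Asymptotic Property}
\subsection{Model setup and estimation}
There are $N$ independent subjects. Subject $i$ supplies a nonrandom number $n_i$ of observations $(Y_{ij},\bW_{ij})$, and $n=\sum_in_i$. Here $\bW_{ij}=(X_{ij},\bZ_{ij})$ with $X_{ij}\in[0,1]$ and $\bZ_{ij}\in\mathbb R^q$, $q\ge0$. Subjects need not be identically distributed, and dependence within a subject is arbitrary. For levels $0<\tau_1<\dots<\tau_K<1$, the $\tau_k$th quantile of $Y_{ij}$ given $\bW_{ij}=(x,z)$ is
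\begin{equation}\label{model}
Q_k(x,z;\tth)=g_k(x)+z^\top\gga_k,\qquad
g_k(x)=\alpha_k+\beta_{1k}x+\sum_{s=1}^m(\beta_{s+1,k}-\beta_{sk})(x-t_s)_+ ,
\end{equation}
where $m\ge1$ and $0=t_0<t_1<\dots<t_m<t_{m+1}=1$. The vector $\tth$ collects all $\alpha_k$, $\beta_{lk}$, $\gga_k$ and $t_s$. Thus $\beta_{lk}$ is the slope on the segment $I_l=(t_{l-1},t_l]$, $l=1,\dots,m+1$.

Fix $B>0$ and a trimming number $\varepsilon>0$. Let $\Theta(m')$ be the compact set of parameters with $m'$ knots for which all segments have length at least $\varepsilon$, $\sup_x|g_k(x)|\le B$ and $|\gga_k|\le B$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the length of an interval. With $\rho_\tau(u)=u\{\tau-\one(u<0)\}$, the composite estimator is any measurable choice of
\begin{equation}\label{est}
\widehat\tth\in\underset{\tth\in\Theta(m)}{\arg\min}\ S_n(\tth),\qquad
S_n(\tth)=K^{-1}\sum_{k=1}^K\sum_{i,j}\rho_{\tau_k}\{Y_{ij}-Q_k(\bW_{ij};\tth)\}.
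\end{equation}
For $m=1$ this is the criterion of \cite{wan20}. For $K=1$ it is the working independence criterion of \cite{wan23}.

\subsection{Large sample properties}
From now on, parameters without a hat or a tilde are components of the true value $\tth_0$. Write $\ell_l=|I_l|$ and
\begin{gather*}
d_s=\min(\ell_s,\ell_{s+1}),\qquad d=\min_sd_s,\qquad L=\log(1/\varepsilon),\\
\Delta_{sk}=\beta_{s+1,k}-\beta_{sk},\qquad \Delta_s=\Big(K^{-1}\sum_k\Delta_{sk}^2\Big)^{1/2}.
\end{gather*}
Let $u_{ijk}=Y_{ij}-Q_k(\bW_{ij};\tth_0)$, and let $\mu$ be the average of the laws of the $n$ vectors $\bW_{ij}$. The following conditions involve a constant $A\ge1$. Everything other than $A$, $B$ and $q$ may change with $n$.
\begin{itemize}
\item[(A1)] Given $\bW_{ij}$, the error $u_{ijk}$ has a density $f_{ijk}$ that is bounded by $A$, is Lipschitz with constant $A$, and satisfies $f_{ijk}(0)\ge1/A$.
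\item[(A2)] Under $\mu$, the variable $X$ has a density between $1/A$ and $A$ on $[0,1]$, $E_\mu(|\bZ|^3\mid X)\le A$, and the eigenvalues of $E_\mu\mathrm{Var}_\mu(\bZ\mid X)$ are at least $1/A$.
\item[(A3)] Almost surely, no subject has more than $v$ values $X_{ij}$ in any one segment.
\item[(A4)] For all $k$ and $s$, $\sup_x|g_k(x)|\le B/2$, $|\gga_k|\le B/2$ and $|\Delta_{sk}|\le A\Delta_s$. If $q\ge1$, then also $\max_l\ell_l\le A/m$.
\end{itemize}
The lower bounds in (A1) and (A2) are primitive conditions that take the place of the identification assumption of \cite{wan20}. Assumption (A3) always holds with $v=\max_in_i$, and with a smaller $v$ when visits are spread out. The bound $|\Delta_{sk}|\le A\Delta_s$ is automatic when $K\le A^2$, and it allows a kink to vanish at some levels. No moment of $Y$ is needed.

Put $\psi_k(u)=\tau_k-\one(u\le0)$ and $\bh_k(\bW)=\partial Q_k(\bW;\tth_0)/\partial\tth$. The $t_s$ entry of $\bh_k$ is $-\Delta_{sk}\one(X>t_s)$. Define
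\begin{gather*}
\bU_i=\sum_{j,k}\psi_k(u_{ijk})\bh_k(\bW_{ij}),\qquad \bH_n=n^{-1}\sum_i\mathrm{Var}(\bU_i),\\
\LL_n=n^{-1}\sum_{i,j,k}E\{f_{ijk}(0)\bh_k(\bW_{ij})\bh_k(\bW_{ij})^\top\},\qquad \SSi_n=\LL_n^{-1}\bH_n\LL_n^{-1}.
\end{gather*}
The coordinates of $\widehat\tth$ converge at different rates, described by
\[
\sigma_l^2=\frac{v}{n\ell_l},\qquad \osig_s^2=\frac{v}{nd_s},\qquad \sigma_Z^2=\frac{mv}{n},\qquad \kappa^2=\min_s\frac{n\Delta_s^2d_s^3}{v}.
\]
Let $\bD_n$ be the diagonal matrix with entry $\osig_s/\Delta_s$ for $t_s$, $\sigma_l/\ell_l$ for $\beta_{lk}$, $\sigma_1$ for $\alpha_k$, and $\sigma_Z$ for each component of $\gga_k$.

\begin{thm}\label{main}
Let (A1)--(A4) hold and $\varepsilon\le d/2$. There are constants $C_0$ and $C$, depending only on $(A,B,q)$, such that if
\begin{equation}\label{snr}
\kappa^2\ge C_0L,
\end{equation}
then $\LL_n$ is invertible and the following statements hold.
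\begin{itemize}
\item[(i)] There is an event $\Omega$ with $P(\Omega^c)\le C\kappa^{-2}$ such that
\[
\widehat\tth-\tth_0=\LL_n^{-1}n^{-1}\sum_{i=1}^N\bU_i+\bD_n\mathbf R_n,\qquad \max_aE(|R_{na}|\one_\Omega)\le C\kappa^{-1/2},
\]
where the maximum is over all coordinates.
\item[(ii)] Let $\sum_a|w_a|=1$ and $\varrho^2=n^{-1}\bw^\top\bD_n^{-1}\SSi_n\bD_n^{-1}\bw>0$. Then $\varrho\le C$ and
\[
\sup_x\Big|P\big\{\bw^\top\bD_n^{-1}(\widehat\tth-\tth_0)\le\varrho x\big\}-\Phi(x)\Big|\le C(\kappa\varrho^3)^{-1/4}.
\]
\item[(iii)] If $\kappa\to\infty$, then $\|\bD_n^{-1}(\widehat\tth-\tth_0)\|_\infty=O_p(L^{1/2})$.
\end{itemize}
\end{thm}

If $d^{A}/2\le\varepsilon\le d/2$, then $L\asymp\log(1/d)$. The choice $\varepsilon=1/n$ needs no knowledge of $d$. It is allowed whenever $\kappa$ is large, because $nd\ge\kappa^2/(4B^2)$, and it gives $L=\log n$.

Part (ii) yields a normal limit as soon as $\kappa\to\infty$ and the variance does not degenerate. We give two sufficient conditions. Let $\mathrm{se}_s^2$ be the diagonal entry of $\SSi_n/n$ for $t_s$.

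\begin{cor}\label{cor}
In addition to the conditions of Theorem \ref{main}, let $\kappa\to\infty$ and assume one of the following.
\begin{itemize}
\item[(a)] $\bH_n-cvK\LL_n$ is nonnegative definite for a fixed $c>0$.
\item[(b)] $Y_{ij}=g(X_{ij})+\bZ_{ij}^\top\gga+a_i+e_{ij}$, where the $a_i$ and $e_{ij}$ are independent standard normal variables, independent of the covariates. Further, $v$ is bounded and the levels lie in a fixed compact subset of $(0,1)$. Their number is arbitrary.
\end{itemize}
Then $\mathrm{se}_s\asymp\{v/(nd_s\Delta_s^2)\}^{1/2}$ uniformly in $s$, and
\[
\max_{s\le m}\sup_x\big|P\{(\widehat t_s-t_s)/\mathrm{se}_s\le x\}-\Phi(x)\big|=O(\kappa^{-1/4}).
\]
The same bound holds for every standardized linear combination of a bounded number of the $\widehat t_s$.
\end{cor}

For bounded $v$ and $K$, condition (a) holds if the covariance matrix of $\{\psi_k(u_{ijk})\}_{j,k}$, given the covariates of subject $i$, has eigenvalues bounded away from zero.

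\begin{rem}
Let $m$, $K$, $\varepsilon$ and $\tth_0$ be fixed and the $n_i$ bounded. Then $\kappa\asymp n^{1/2}$ and the entries of $\bD_n$ are of order $n^{-1/2}$. If $\bH_n$ and $\LL_n$ have positive definite limits $\bH$ and $\LL$, part (ii) gives $\sqrt n(\widehat\tth-\tth_0)\to N(0,\LL^{-1}\bH\LL^{-1})$ in distribution. Up to a smooth change of parameters, this is the conclusion of Theorem 2.1 of \cite{wan20} when $m=1$, and of Theorem 3.1 in the arXiv version of \cite{wan23} when $K=1$. Here each kink needs a nonzero slope change at only one level. Part (i) adds the remainder $O_p(n^{-3/4})$, which is the order known for a sample quantile \citep{kiefer}.
\end{rem}

\begin{rem}\label{ranges}
Let $\ell_l\asymp1/m$, $\Delta_s\asymp\Delta$ and $L\asymp\log(m+1)$. With bounded $n_i$, condition (\ref{snr}) reads $n\Delta^2\ge Cm^3\log(m+1)$. For $\Delta\asymp1$ it allows $m\le c(n/\log n)^{1/3}$. For fixed $m$, the corollary allows any $\Delta$ with $\sqrt n\Delta\to\infty$. If instead every subject has $M$ visits $X_{ij}=(j-\upsilon_i)/M$ with $\upsilon_i$ uniform on $(0,1)$, then $v\asymp1+M/m$ and the condition becomes
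\[
N\min(1,M/m)\,\Delta^2\ge Cm^2\log(m+1).
\]
There is no upper limit on $M$.
\end{rem}

\section{Inference for Kink Points}
\subsection{Unknown number of kink points}
Let $\widehat m$ minimize $\min_{\tth\in\Theta(m')}S_n(\tth)+\lambda m'$ over all $m'\ge0$ for which $\Theta(m')$ is not empty. This is the check loss version of the criterion of \cite{fea19}. The next result is a by-product of the proof of Theorem \ref{main}.

\begin{prop}\label{select}
Let (A1)--(A4) hold and $\varepsilon\le d/2$. There are $c,C>0$, depending only on $(A,B,q)$, such that $P(\widehat m\ne m)\le Cv/\lambda$ whenever $CvL\le\lambda\le cv\kappa^2$.
\end{prop}

Hence the normal limits of Section 2 also hold for the fit with $\widehat m$ knots, provided that $\lambda/v\to\infty$ within this range.

\subsection{Confidence interval for a kink point}
Estimation of the large matrix $\SSi_n$ can be avoided by the grouping method of \cite{ibr}. Suppose that the subjects are identically distributed, and split them into a fixed number $G\ge2$ of groups of equal size. Let $\bar t_s$ and $\widehat{\mathrm{sd}}_s$ be the mean and the sample standard deviation of the $G$ group estimates of $t_s$. Each group has the same $\bH_n$ and $\LL_n$ as the full sample, with $\kappa^2$ replaced by $\kappa^2/G$. Under the conditions of Corollary \ref{cor} with $\kappa^2\ge C_0GL$, the standardized group estimates are therefore independent and asymptotically standard normal. By the continuous mapping theorem,
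\[
\bar t_s\pm c_{G,\alpha}\,\widehat{\mathrm{sd}}_s/\sqrt G
\]
has coverage tending to $1-\alpha$ along any sequence $s=s_n$. Here $c_{G,\alpha}$ is the upper $\alpha/2$ point of Student's distribution with $G-1$ degrees of freedom.

\subsection{Optimality of the signal condition and of the rate}
Take $q=0$ and fix the law of the $X_{ij}$, subject to (A2). By a \emph{Gaussian model} we mean $Y_{ij}=g(X_{ij})+e_{ij}$ where, given the design, the errors are jointly normal with mean zero and variance one and are independent between subjects. Such a model satisfies (A1) for levels in a fixed compact subset of $(0,1)$. Let $\mathcal N(J)$ be the expected number of subjects with a visit in the interval $J$, and consider the condition
\begin{equation}\label{design}
\mathcal N(J)\le An|J|/v .
\end{equation}
It says that $v$ does not overstate the clustering at the scale of $J$. For $|J|\asymp d$ and a suitable $A$, it holds when the $n_i$ are bounded, in the $M$-visit design of Remark \ref{ranges}, and when each subject has $v$ visits lying within distance $d$ of one another.

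\begin{thm}\label{lower}
(i) Let $m\ge3$ and $d\le1/(40m)$. Suppose that no subject has more than $v$ visits in any interval of length $3/m$, and that (\ref{design}) holds whenever $|J|=2d$. Let
\[
0<\kappa^2\le\min\{nd/v,\ \log(1/d)/(8A)\}.
\]
There are an index $s$ and a finite family of Gaussian models with the following properties. Each model has $m$ kinks, $|g|\le2$, segments no longer than $3/m$, and the given values of $d$ and $\kappa$. Every estimator $\widetilde t$ satisfies, in at least one model,
\[
P\{|\widetilde t-t_s|\ge1/(20m)\}\ge1/2-4d^{1/4}.
\]
(ii) Let $g$ have $m\ge1$ kinks, with $|g|\le B/2$ and $\kappa\ge1$. Suppose that (\ref{design}) holds for the shorter segment adjacent to $t_s$. Then there are two Gaussian models with $m$ kinks, the first with regression function $g$ and the second with segment lengths and slope changes within a factor two of those of $g$, such that every estimator satisfies $P(|\widetilde t-t_s|\ge c\,\osig_s/\Delta_s)\ge1/4$ in one of them. Here $c>0$ depends only on $(A,B)$.
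\end{thm}

Theorem \ref{main} gives $\widehat t_s-t_s=O_p(d_s/\kappa)=o_p(d_s)$ when $\kappa\to\infty$. By part (i), no estimator achieves even this when $d\to0$ and $\kappa^2$ is a small multiple of $\log(1/d)$. Taking $d\asymp1/m$ shows that the ranges in Remark \ref{ranges} have the right order. Part (ii) shows that the rate $\osig_s/\Delta_s$ is optimal and that $\kappa\to\infty$ is needed. The proof uses the standard mixture method \citep{ingster} with a random effect adapted to the visits. Related lower bounds for independent observations of piecewise polynomials appear in \cite{yu22}.

\section{Discussion}
Up to a constant factor in $\kappa^2$, the composite estimator of a kink point is asymptotically normal throughout the range in which kink points can be located consistently in the minimax sense. No local refitting is needed for this.

Several questions remain. The constant $C_0$ is not sharp, and we do not claim that the logarithm is necessary for $m\le2$. The quantity $v$ describes the worst dependence. With large clusters and weak dependence, $\varrho$ can be small, and Theorem \ref{main}(ii) then asks for $\kappa\varrho^3\to\infty$. The same stronger requirement arises for $\widehat\gga_k$ when $m$ diverges, since its standard deviation can be far below $\sigma_Z$. Finally, the results concern the global minimizer. We have not studied its computation or its finite sample behavior.

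\appendix
\section*{APPENDIX}
\setcounter{section}{1}\setcounter{equation}{0}
Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(A,B,q)$. For a sequence indexed by segments, $x_l^+=x_{l-1}+x_l+x_{l+1}$. Terms with an index out of range are omitted, and so are terms involving $\bZ$ when $q=0$. Put $\GG F=\sum_{i,j}\{F(Y_{ij},\bW_{ij})-EF(Y_{ij},\bW_{ij})\}$. If $F$ depends on a candidate parameter, that parameter is held fixed in the expectation.

The \emph{short side} of kink $s$ is the adjacent segment of length $d_s$ (the left one in a tie), and the other adjacent segment is its \emph{long side}. Since $|\beta_{lk}|\le B/\ell_l$, we have $\Delta_s\le2B/d_s$. Hence
\begin{equation}\label{scales}
\sigma_l\le2B/\kappa,\qquad \osig_s/\Delta_s\le d_s/\kappa,\qquad\text{and, if $q\ge1$,}\quad \sigma_Z\lesssim\sigma_l .
\end{equation}
For $h=\varphi(X)+\bZ^\top\nu$, (A2) gives $|\nu|^2\le AE_\mu h^2$ and then $\int\varphi^2\lesssim E_\mu h^2$. Together with the third moment bound, this yields
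\begin{equation}\label{norms}
E_\mu h^2\asymp E_\mu\{h^2(1+|\bZ|)\}\asymp\int_0^1\varphi^2+|\nu|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}
For an interval $D$ inside one segment, let $\zeta^*(D)$ be the supremum of $|\GG F|$ over
\[
F=\one(x\in J)\{P(x)+z^\top\nu\}\{\tau-\one(y\le Q(x,z))\}.
\]
Here $J\subset D$ is an interval, $P$ and $Q$ are affine, $\sup_J|P|\le1$, $|\nu|\le1$ and $\tau\in[0,1]$. Let $\zeta(D)$ be the same supremum with $\nu=0$. With $u=y-Q_k(x,z;\tth_0)$, let $\zeta_{lk}(r)$ be the supremum of $|\GG F|$ over
\[
F=\one(x\in J)\{P(x)+z^\top\nu\}\{\one(u\le h(x,z))-\one(u\le0)\}.
\]
Here $J\subset I_l$, $P$ and $\nu$ are as before, and $h$ is affine with $|h|\le r(1+|z|)$ for $x\in J$.

\begin{lem}\label{emp}
We have $E\zeta^*(D)^2\lesssim vn|D|$ and $E\zeta_{lk}(r)^2\lesssim vn\ell_lr$. For $p\ge2$,
\[
\{E\zeta(D)^p\}^{1/p}\lesssim(pvn|D|)^{1/2}+pv .
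\]
\end{lem}
\pf{Lemma \ref{emp}} In each class the subgraphs are Boolean combinations of a bounded number of half-spaces, so the VC index is bounded in terms of $q$. For any envelope $\bar F$ and any probability measure, the $L^2$ covering number at radius $\eta\|\bar F\|_2$ is therefore at most $C\eta^{-C}$, $0<\eta<1$ \citep[Theorem 2.6.7]{vw}. Symmetrize with one random sign per subject. By (A3) and the Cauchy--Schwarz inequality, the symmetrized process is conditionally sub-Gaussian for the metric $\{v\sum_{i,j}(F-F')^2(Y_{ij},\bW_{ij})\}^{1/2}$. Dudley's entropy bound gives
\[
(E\sup|\GG F|^p)^{1/p}\lesssim\sqrt p\,\Big[E\Big\{v\sum_{i,j}\bar F^2(Y_{ij},\bW_{ij})\Big\}^{p/2}\Big]^{1/p}.
\]
The first two claims follow with $p=2$ and the envelopes $(1+|z|)\one(x\in D)$ and $(1+|z|)\one\{x\in I_l,\ |u|\le r(1+|z|)\}$. For the third take $\bar F=\one(x\in D)$. The count $T=\sum_{i,j}\one(X_{ij}\in D)$ is a sum of independent variables in $[0,v]$. Thus $Ee^{T/v}\le e^{2ET/v}$, and its $L^{p/2}$ norm is at most $C(n|D|+vp)$. \fin

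Define the disjoint windows $\cW_s=(t_s-d_s/4,\,t_s+d_s/4)$, $s=1,\dots,m$, and put
\[
\xi_l=\sum_{D\in\{I_l,\ I_l\cap\cW_{l-1},\ I_l\cap\cW_l\}}\frac{\zeta(D)^2}{vn|D|},\qquad
\xi_l^*=\frac{\zeta^*(I_l)^2}{vn\ell_l},\qquad \bar\xi=\frac1m\sum_l(\xi_l+\xi_l^*).
\]
These variables have bounded expectations. Cut each segment into cells of length between $\varepsilon$ and $2\varepsilon$. Let $\mathcal D$ consist of all unions of consecutive cells of one segment, together with the $2m$ half-windows $I_l\cap\cW_s$. It has at most $2\varepsilon^{-2}$ members. For $4L\le p\le\kappa^2$, let $\Omega_p$ be the event
\[
\sum_l\xi_l^*\le mp,\qquad \zeta(D)\le C\{(pvn|D|)^{1/2}+pv\}\quad\text{for all }D\in\mathcal D .
\]
For a suitable $C$, Markov's inequality and (\ref{scales}) give
\begin{equation}\label{event}
P(\Omega_p^c)\le C/p+2\varepsilon^{-2}e^{-p}\lesssim1/p,\qquad \bar\xi+\max_l\xi_l\lesssim p\ \text{ on }\Omega_p .
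\end{equation}

For a candidate $\widetilde\tth\in\Theta(m')$ write
\[
\varphi_k=\widetilde g_k-g_k,\qquad \nu_k=\widetilde\gga_k-\gga_k,\qquad \cE_{lk}=n\int_{I_l}\varphi_k^2,\qquad \cE_l=K^{-1}\sum_k\cE_{lk}.
\]
Call it \emph{matched} if $m'=m$ and $\widetilde t_s\in\cW_s$ for all $s$. For a matched candidate let $\delta_s=\widetilde t_s-t_s$ and $\widetilde I_l=(\widetilde t_{l-1},\widetilde t_l]$. Let $g_{lk}$ and $\widetilde g_{lk}$ be the $l$th lines of $g_k$ and $\widetilde g_k$, and put $P_{lk}=\widetilde g_{lk}-g_{lk}$ and $\|P_{lk}\|=\sup_{I_l}|P_{lk}|$. Then $|P_{lk}|\le2\|P_{lk}\|$ on $\widetilde I_l$.

On the \emph{core} $I_l\cap\widetilde I_l$, which contains the middle half of $I_l$, we have $\varphi_k=P_{lk}$. On the \emph{gap} between $t_s$ and $\widetilde t_s$, the function $\varphi_k$ is affine, and its end values show that $|\varphi_k|\le\|P_{sk}\|+\|P_{s+1,k}\|$. Continuity at $\widetilde t_s$ gives $\Delta_{sk}\delta_s=P_{sk}(\widetilde t_s)-P_{s+1,k}(\widetilde t_s)$. It follows that
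\begin{equation}\label{geom}
n\ell_l\|P_{lk}\|^2\lesssim\cE_{lk}\lesssim\sum_{|l'-l|\le1}n\ell_{l'}\|P_{l'k}\|^2,\qquad nd_s\Delta_{sk}^2\delta_s^2\lesssim\cE_{sk}+\cE_{s+1,k}.
\end{equation}

For any candidate, define the local and the total loss at level $k$ by
\begin{align*}
\cL_{lk}&=\sum_{i,j}\one(X_{ij}\in I_l)\big[\rho_{\tau_k}\{u_{ijk}-\bZ_{ij}^\top\nu_k-\varphi_k(X_{ij})\}-\rho_{\tau_k}(u_{ijk}-\bZ_{ij}^\top\nu_k)\big],\\
\cL_k&=\sum_l\cL_{lk}+\sum_{i,j}\big[\rho_{\tau_k}(u_{ijk}-\bZ_{ij}^\top\nu_k)-\rho_{\tau_k}(u_{ijk})\big].
\end{align*}
Then $S_n(\widetilde\tth)-S_n(\tth_0)=K^{-1}\sum_k\cL_k$.

\begin{lem}\label{loss}
Suppose that either (a) $\Omega_p$ occurs and $\Xi_l=p(1+\text{the number of knots of $\widetilde\tth$ in }I_l)$, or (b) $\widetilde\tth$ is matched and $\Xi_l=\xi_l$. Then, for a constant $c_0>0$,
\begin{gather}
c_0\cE_{lk}-\frac{c_0}6\cE_{lk}^+-C(v\Xi_l+n\ell_l|\nu_k|^2)\le\cL_{lk}\le C(\cE_{lk}^++v\Xi_l+n\ell_l|\nu_k|^2),\label{loc}\\
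c\Big(\sum_l\cE_{lk}+n|\nu_k|^2\Big)-Cv\sum_l(\Xi_l+\xi_l^*)\le\cL_k\le C\Big\{\sum_l\cE_{lk}+n|\nu_k|^2+v\sum_l(\Xi_l+\xi_l^*)\Big\}.\label{glob}
\end{gather}
\end{lem}
\pf{Lemma \ref{loss}} We drop the index $k$ from $\varphi$, $\nu$, $\rho$ and $\psi$, and begin with the means. Let $F$ be the conditional distribution function of an error. By (A1), $\int_0^h\{F(y)-F(0)\}dy$ lies between $ch^2/(1+|h|)$ and $Ch^2$. The conditional mean of a summand of $\cL_{lk}$ is $\int_0^\varphi\{F(z^\top\nu+y)-F(0)\}dy$. It differs from its value at $\nu=0$ by at most $A|\varphi||z^\top\nu|$, and $|\varphi|\le2B$. So the mean of $\cL_{lk}$ lies between $c_0\cE_{lk}-Cn\ell_l|\nu|^2$ and $C(\cE_{lk}+n\ell_l|\nu|^2)$.

With $h=\varphi+z^\top\nu$, the mean of $\cL_k$ lies between $cnE_\mu\{h^2/(1+|\bZ|)\}$ and $CnE_\mu h^2$. By the Cauchy--Schwarz inequality and (\ref{norms}), both are of order $\sum_l\cE_{lk}+n|\nu|^2$.

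Now consider the centered parts. The true and candidate knots cut $[0,1]$ into pieces $J$ on which $\varphi$ is affine. Since $\rho(u-h)-\rho(u)=-h\int_0^1\psi(u-yh)dy$, the centered part of $\cL_{lk}$ is at most $\sum_{J\subset I_l}\zeta(J)\sup_J|\varphi|$ in absolute value. We claim that for each $\eta>0$ this sum is at most $\eta\cE_{lk}^++C_\eta v\Xi_l$.

In case (a), $J$ lies in a member of $\mathcal D$ of length at most $|J|+4\varepsilon$. Therefore
\[
\zeta(J)\sup_J|\varphi|\le\eta n(|J|+\varepsilon)\sup_J\varphi^2+C_\eta vp .
\]
For an affine function, $|J|\sup_J\varphi^2\lesssim\int_J\varphi^2$ and the supremum is attained at an endpoint. Every cut point is an endpoint of a piece of length at least $\varepsilon/2$. Otherwise three cut points would lie in an interval shorter than $\varepsilon$, and two of them would belong to the same partition. Bounding $\varepsilon\varphi^2$ at each cut point by the integral over such a piece gives $\sum_{J\subset I_l}n(|J|+\varepsilon)\sup_J\varphi^2\lesssim\cE_{lk}^+$. The claim follows after rescaling $\eta$.

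In case (b), the core contributes at most $\|P_{lk}\|\zeta(I_l)$. A gap at $t_s$ contributes at most $(\|P_{sk}\|+\|P_{s+1,k}\|)\zeta(I_l\cap\cW_s)$. By (\ref{geom}), each contribution is at most $C(\cE_{lk}^+v\xi_l)^{1/2}$, which proves the claim.

Finally, the centered part of the last sum in $\cL_k$ is bounded by $|\nu|\sum_l\zeta^*(I_l)\le\eta n|\nu|^2+C_\eta v\sum_l\xi_l^*$. Taking $\eta$ small completes the proof. \fin

For a nonempty set $\cA\subset\{0,\dots,m+1\}$, let $\cA_r$ be the set of indices in $\{0,\dots,m+1\}$ within distance $r$ of $\cA$. Let $U_r=\{l:\ l-1\in\cA_r,\ l\in\cA_r\}$. The neighbors of a segment in $U_r$ belong to $U_{r+1}$.

\begin{lem}\label{hole}
Let $e_l,\Gamma_l\ge0$ and $\varpi\in\mathbb R$. Suppose that for each $r\ge1$ there are $e'_l\ge0$ such that
\begin{gather}
\sum_{l\in U_{r+2}}\Big(c_0e_l-\frac{c_0}6e_l^+\Big)+\varpi\le C\sum_{l\in U_{r+2}}\{(e')_l^++\Gamma_l\},\label{h1}\\
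e'_l\le C\sum_{|l'-l|\le1}\{e_{l'}\one(l'\notin U_r)+\Gamma_{l'}\}.\label{h2}
\end{gather}
Then $\sum_{l\in U_1}e_l+2\varpi/c_0\le C\sum_l\vartheta^{\mathrm{dist}(l,\cA)}\Gamma_l$ for a constant $\vartheta\in(0,1)$.
\end{lem}
\pf{Lemma \ref{hole}} Put $T_r=\sum_{U_r}e_l$. The hypotheses imply
\[
c_0T_r-\tfrac12c_0T_{r+4}+\varpi\le C'(T_{r+4}-T_r)+C'\sum_{U_{r+4}}\Gamma_l .
\]
With $\vartheta^4=(C'+c_0/2)/(C'+c_0)$, this gives
\[
T_r+2\varpi/c_0\le\vartheta^4(T_{r+4}+2\varpi/c_0)+\sum_{U_{r+4}}\Gamma_l .
\]
Iterate from $r=1$. Since $T_r$ is bounded in $r$, we obtain $T_1+2\varpi/c_0\le\sum_{b\ge0}\vartheta^{4b}\sum_{U_{4b+5}}\Gamma_l$. Exchange the sums, noting that $l\in U_{4b+5}$ implies $\mathrm{dist}(l,\cA)\le4b+5$. \fin

\begin{lem}\label{match}
There are constants $C_1$ and $c_1\le1$ with the following property. If $4L\le p\le c_1\kappa^2$ and $\lambda=C_1vp$, then on $\Omega_p$ every minimizer of $S_n(\tth)+\lambda m'$ over $m'\ge0$ and $\tth\in\Theta(m')$ is matched. Consequently every solution of (\ref{est}) is matched.
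\end{lem}
\pf{Lemma \ref{match}} Let $\widehat\tth$ be a penalized minimizer, and let $\cE_l$ and $\nu_k$ refer to it. Call $s$ \emph{missed} if $\cW_s$ contains no fitted knot. In every other window choose one fitted knot $\widehat t_s$, and call all remaining fitted knots \emph{extra}. Put $\widehat t_0=0$ and $\widehat t_{m+1}=1$. Let $m_-$ and $m_+$ be the numbers of missed indices and extra knots, so that the fit has $m+m_+-m_-$ knots.

Suppose that $m_-+m_+>0$. Let $\cA$ consist of the missed indices and of both endpoint indices of each segment that contains an extra knot. It has at most $m_-+2m_+$ elements. On a missed window $\widehat g_k$ is affine. By scaling, the squared $L^2(\cW_s)$ distance from $g_k$ to the affine functions equals $c\Delta_{sk}^2d_s^3$. Hence
\begin{equation}\label{miss}
\sum_{l\in U_1}\cE_l\ge c\,m_-v\kappa^2 .
\end{equation}
Comparison with $\tth_0$ through (\ref{glob}) gives
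\[
c\Big(\sum_l\cE_l+nK^{-1}\sum_k|\nu_k|^2\Big)+\lambda(m_+-m_-)\le Cvp(m+m_+).
\]
If $C_1$ is large, $\lambda m_+$ absorbs $Cvpm_+$. If $C_1c_1$ is small, (\ref{miss}) absorbs $\lambda m_-$. What remains is $nK^{-1}\sum_k|\nu_k|^2\lesssim vpm$. By (A4),
\begin{equation}\label{gam0}
n\ell_lK^{-1}\sum_k|\nu_k|^2\lesssim vp,
\end{equation}
with a constant that does not depend on $C_1$ or $c_1$.

For $r\ge1$ we build a competitor. It keeps $\widehat\gga_k$. Its curve at level $k$ is the polygon with vertex $(t_s,g_k(t_s))$ for $s\in\cA_r$ and vertex $(\widehat t_s,\widehat g_k(\widehat t_s))$ for $s\notin\cA_r$. Its $l$th segment has length at least $\ell_l/2\ge\varepsilon$ and its vertex heights are bounded by $B$. So it lies in $\Theta(m)$ and is matched. It has two further properties.

First, it agrees with $\widehat g_k$ on $I_l$ if $l\notin U_{r+2}$. In that case none of $l-2,\dots,l+1$ belongs to $\cA_r$. Thus the corresponding vertices are unchanged, and $I_{l-2},\dots,I_{l+2}$ contain no extra knot.

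Second, let $s\notin\cA_r$ be an endpoint index of $I_l$. No segment adjacent to $t_s$ contains an extra knot. So $\widehat g_k$ is affine on the smallest interval containing $\widehat t_s$ and the middle half of $I_l$, whence
\begin{equation}\label{vertex}
n\ell_l\{\widehat g_k(\widehat t_s)-g_{lk}(\widehat t_s)\}^2\lesssim\cE_{lk}.
\end{equation}
If instead $s\in\cA_r$, the competitor's vertex lies on the line $g_{lk}$. Its line error $P'_{lk}$ therefore satisfies $n\ell_l\|P'_{lk}\|^2\lesssim\cE_{lk}\one(l\notin U_r)$.

Take $e_l=\cE_l$, and let $e'_l$ be the same quantity for the competitor. The second property and (\ref{geom}) give (\ref{h2}). Minimality, the first property, (\ref{loc}) averaged over $k$, and (\ref{gam0}) give (\ref{h1}) with
\[
\varpi=\lambda(m_+-m_-),\qquad \Gamma_l=vp(1+\text{the number of extra knots in }I_l).
\]
Lemma \ref{hole} and (\ref{miss}) now yield
\[
c\,m_-\kappa^2+2C_1p(m_+-m_-)/c_0\le Cp(m_-+m_+).
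\]
This is impossible if $C_1$ is chosen large and then $c_1$ small. So $m_-=m_+=0$. In particular the penalized minimum is attained on $\Theta(m)$, and every solution of (\ref{est}) attains it. \fin

\begin{lem}\label{local}
There are random variables $V_l\ge1$ with $EV_l^2\lesssim1$, $V_{l\pm1}\lesssim V_l$ and $\xi_l\le V_l^2$ such that the following holds. If $4L\le p\le c_1\kappa^2$, then on $\Omega_p$ we have $V_l^2\lesssim p$, and $\widehat\tth$ satisfies, for all $l$, $k$ and $s$,
\begin{equation}\label{rates}
\|P_{lk}\|\lesssim\sigma_lV_l,\qquad |\nu_k|\lesssim\sigma_ZV_l,\qquad |\delta_s|\lesssim\osig_sV_s/\Delta_s\le d_sV_s/\kappa .
\end{equation}
\end{lem}
\pf{Lemma \ref{local}} All candidates below are matched, so case (b) of Lemma \ref{loss} applies. Comparison with $\tth_0$ gives $\sum_l\cE_l\lesssim mv\bar\xi$.

For $1\le s\le m$, let $y_{sk}$ be the value at $\widehat t_s$ of the true line on the long side of $s$. For $s=0,m+1$, let $y_{sk}=g_k(t_s)$. Then $|y_{sk}|\le3B/4$. The point $(\widehat t_s,y_{sk})$ is at vertical distance $|\Delta_{sk}\delta_s|$ from the true line on the short side. By (A4) and (\ref{geom}),
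\begin{equation}\label{ycost}
nd_s\Delta_{sk}^2\delta_s^2\le A^2nd_s\Delta_s^2\delta_s^2\lesssim\cE_s+\cE_{s+1}.
\end{equation}
Change $\widehat\tth$ at level $k$ only, to the polygon through the points $(\widehat t_s,y_{sk})$ and the coefficient $\gga_k$. By (\ref{geom}) and (\ref{ycost}), this polygon has $n\int\varphi_k^2\lesssim mv\bar\xi$. Minimality and (\ref{glob}) then show that $\widehat\tth$ satisfies
\begin{equation}\label{gam1}
|\nu_k|^2\lesssim\sigma_Z^2\bar\xi,\qquad n\ell_l|\nu_k|^2\lesssim v\bar\xi\qquad\text{for all $k$ and $l$}.
\end{equation}

Next fix $l_0$, take $\cA=\{l_0\}$, and use the competitors from the proof of Lemma \ref{match}. Conditions (\ref{h1}) and (\ref{h2}) hold with $e_l=\cE_l$, $\varpi=0$ and $\Gamma_l=v(\xi_l+\bar\xi)$. As $l_0\in U_1$,
\begin{equation}\label{avg}
\cE_{l_0}\lesssim v\Big(\bar\xi+\sum_l\vartheta^{|l-l_0|}\xi_l\Big).
\end{equation}

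To pass to a single level $k$, keep $\cA=\{l_0\}$ and use different competitors. They change only the heights $\widehat g_k(\widehat t_s)$ with $s\in\cA_r$, which are replaced by $y_{sk}$. Again nothing changes on $I_l$ for $l\notin U_{r+2}$. By (\ref{vertex}) and (\ref{ycost}), their line errors satisfy $n\ell_l\|P'_{lk}\|^2\lesssim\cE_{lk}\one(l\notin U_r)+\cE_l^+$. So Lemma \ref{hole} applies with $e_l=\cE_{lk}$, $\varpi=0$ and $\Gamma_l=v(\xi_l+\bar\xi)+\cE_l^+$.

Let $\vartheta$ be the larger of the two decay constants, and insert (\ref{avg}). Since $\sum_b\vartheta^{|l-b|+|b-l'|}\lesssim\vartheta^{|l-l'|/2}$, we obtain
\[
\max_k\cE_{lk}\lesssim vV_l^2,\qquad V_l^2:=1+\bar\xi+\sum_{l'}\vartheta^{|l-l'|/2}\xi_{l'} .
\]
Now (\ref{rates}) follows from (\ref{geom}) and (\ref{gam1}). The properties of $V_l$ follow from its definition, Lemma \ref{emp} and (\ref{event}). \fin

We now decrease $c_1$, if necessary, so that (\ref{scales}) and (\ref{rates}) imply $\sup|\widehat g_k|<B$ and $|\widehat\gga_k|<B$ on $\Omega_p$. The fitted segments are longer than $\varepsilon$, so $\widehat\tth$ is then interior to $\Theta(m)$.

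It remains to linearize. Let $\mathcal T$ be the space of $r=(r_1,\dots,r_K)$ with $r_k=\bh_k^\top\dot\tth$ for a common vector $\dot\tth$. Each $r_k$ is a linear function of $z$ plus a function of $x$ that is affine on every segment and has jump $-\Delta_{sk}\dot t_s$ at $t_s$. The vector $\dot\tth$ is recovered from the values at $0$, the slopes, the coefficients of $z$ and the jumps. Put
\[
\langle r,r'\rangle=K^{-1}\sum_{i,j,k}E\{f_{ijk}(0)r_k(\bW_{ij})r'_k(\bW_{ij})\},\qquad
\Sc(r)=K^{-1}\sum_{i,j,k}\psi_k(u_{ijk})r_k(\bW_{ij}).
\]

Let $b_s$, $0\le s\le m+1$, be the hat function equal to one at $t_s$ and zero at the other $t_{s'}$. For $1\le s\le m$, let $b_s^*$ equal $\pm b_s$ on the short side of $s$ and zero elsewhere, with the sign that makes its jump at $t_s$ equal to $-1$. Let $\usig_s$ be the smallest $\sigma_l$ among the segments adjacent to $t_s$. We use the following basis $\{\chi_a\}$ of $\mathcal T$, with weights $\pi_a$.
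\begin{itemize}
\item[(H)] For each $(s,k)$: $\usig_sb_s$ at level $k$ and zero at other levels, with $\pi_a=1/K$.
\item[(T)] For each $1\le s\le m$: $\osig_s(\Delta_{sk}/\Delta_s)b_s^*$ at every level $k$, with $\pi_a=1$.
\item[(Z)] For each $k$ and each component $z_\iota$ of $z$: $\sigma_Zz_\iota$ at level $k$ and zero at other levels, with $\pi_a=m/K$.
\end{itemize}
Write $\omega=(\omega^H,\omega^T,\omega^Z)$ for coordinates in this basis. Define $G_{aa'}=\langle\chi_a,\chi_{a'}\rangle/(v\pi_a)$ and $\mathbf s_a=\Sc(\chi_a)/(v\pi_a)$. Each $\chi_a$ is carried by at most $2K\pi_a$ pairs $(l,k)$ of a segment and a level. On each such pair, $|\chi_a|\lesssim\sigma_l(1+|z|)$.

\begin{lem}\label{gram}
We have $\langle r,r\rangle\asymp v\sum_a\pi_a\omega_a^2$. Moreover $\max_a\sum_{a'}|(\bG^{-1})_{aa'}|\lesssim1$.
\end{lem}
\pf{Lemma \ref{gram}} Let $q_k(\omega)=v^{-1}\sum_{i,j}E\{f_{ijk}(0)r_k(\bW_{ij})^2\}$. At $t_s$, the part of $r_k$ that depends on $x$ has the one-sided value $\usig_s\omega^H_{sk}$ on the long side. On the short side the value is $\usig_s\omega^H_{sk}\pm\osig_s\omega^T_s\Delta_{sk}/\Delta_s$. The integral of a squared affine function over $I_l$ is of order $\ell_l$ times the sum of its squared end values. Since $\usig_s\le\osig_s$, (A1) and (\ref{norms}) give
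\[
q_k(\omega)\asymp\sum_s(\omega^H_{sk})^2+\sum_s(\omega^T_s\Delta_{sk}/\Delta_s)^2+m|\omega^Z_k|^2 .
\]
Averaging over $k$ proves the first claim. Thus $\bG$ is self-adjoint with spectrum in $[c,C]$ for the inner product $\sum_a\pi_a\omega_a\omega'_a$.

Let $\bG\omega=w$ with $\|w\|_\infty\le1$. We must show that $\|\omega\|_\infty\lesssim1$. As $\sum_a\pi_a\lesssim m$, we have $|\omega^T|^2\lesssim m$. Let $\omega^{(k)}$ retain only the (H) and (Z) coordinates of level $k$. Take the inner product of the equation with $K\omega^{(k)}$. The Cauchy--Schwarz inequality and (A4) give
\[
q_k(\omega^{(k)})\lesssim(\sqrt m+|\omega^T|)\,q_k(\omega^{(k)})^{1/2}.
\]
Hence $q_k(\omega^{(k)})\lesssim m$ and $|\omega^Z_k|\lesssim1$.

Each (H) or (T) row of $\bG$ has a bounded sum of absolute entries, because it involves at most two segments and $n\ell_l\sigma_l^2=v$. In these rows we may therefore move the (Z) terms to the right side, which stays bounded. The remaining principal submatrix $\bG_0$ has spectrum in $[c,C]$. It is block tridiagonal for the blocks $(\omega^T_s,\omega^H_{s1},\dots,\omega^H_{sK})$. In the series
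\[
\bG_0^{-1}=C^{-1}\sum_{b\ge0}(\mathbf I-\bG_0/C)^b,
\]
terms with $b<|s-s'|$ do not contribute to block $(s,s')$. That block thus has operator norm at most $c^{-1}(1-c/C)^{|s-s'|}$. Each block of coordinates has total weight at most two, so $|\omega^T_s|\lesssim1$ for all $s$.

Finally, in the (H) rows of level $k$, move the (T) terms to the right side too. What remains is a symmetric tridiagonal matrix with spectrum in $[c,C]$. The same series gives $|\omega^H_{sk}|\lesssim1$. \fin

To a matched candidate we attach
\[
\widetilde r_k=\sum_lP_{lk}\one_{I_l}-\sum_s(\widetilde\Delta_{sk}-\Delta_{sk})\delta_sb_s^*+z^\top\nu_k .
\]
The first sum has jump $-\widetilde\Delta_{sk}\delta_s$ at $t_s$. So $\widetilde r_k$ has jump $-\Delta_{sk}\delta_s$, and $\widetilde r\in\mathcal T$. Under (\ref{rates}),
\begin{equation}\label{second}
|\widetilde\Delta_{sk}-\Delta_{sk}|\lesssim\osig_sV_s/d_s\le\Delta_sV_s/\kappa,\qquad
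\sup_{I_l}\Big|\sum_s(\widetilde\Delta_{sk}-\Delta_{sk})\delta_sb_s^*\Big|\lesssim\sigma_lV_l^2/\kappa .
\end{equation}
Let $\widehat r$ be the element attached to $\widehat\tth$, and let $\widehat\omega$ be its coordinates.

\begin{lem}\label{lin}
Let $\Omega=\Omega_p$ with $p=c_1\kappa^2\ge4L$. Then $\max_aE\{|(\bG\widehat\omega-\mathbf s)_a|\one_\Omega\}\lesssim\kappa^{-1/2}$.
\end{lem}
\pf{Lemma \ref{lin}} Each basis element corresponds to a motion of a matched candidate. For (H), raise vertex $s$ of level $k$ at speed $\usig_s$. For (Z), increase one component of $\widetilde\gga_k$ at speed $\sigma_Z$. For (T), slide vertex $s$ of every level along its fitted long-side line, with horizontal speed $\osig_s/\Delta_s$. The velocity $\widetilde\chi_a$ of the fitted quantiles is given by the formula for $\chi_a$ with $b_s$, $b_s^*$ and $\Delta_{sk}$ computed from the candidate. The scale factors and the choice of short side stay unchanged. Put
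\[
\Psi_a(\widetilde\tth)=K^{-1}\sum_{i,j,k}\psi_k\{Y_{ij}-Q_k(\bW_{ij};\widetilde\tth)\}\widetilde\chi_{ak}(\bW_{ij}).
\]
Along the motion $S_n$ is Lipschitz, with derivative $-\Psi_a$ almost everywhere. Zero residuals cause no difficulty, since a Lipschitz function has derivative zero almost everywhere on its zero set. As $\widehat\tth$ is an interior minimizer, there are candidates arbitrarily close to it with $\Psi_a\le0$ and others with $\Psi_a\ge0$. Also $\widetilde r$ is continuous in $\widetilde\tth$. It therefore suffices to find $R_a^*\ge0$ with $ER_a^*\lesssim\kappa^{-1/2}$ such that, on $\Omega$,
\begin{equation}\label{goal}
|\Psi_a(\widetilde\tth)-\Sc(\chi_a)+\langle\widetilde r,\chi_a\rangle|\le v\pi_aR_a^*
\end{equation}
for all matched candidates satisfying (\ref{rates}) with doubled constants.

Fix a pair $(l,k)$ that carries $\chi_a$. Write $\sigma=\sigma_l$ and $V=V_l$, and recall that $V\lesssim\kappa$ on $\Omega$. Let $\chi$ and $\widetilde\chi$ be the affine functions that equal $\chi_{ak}$ on $I_l$ and $\widetilde\chi_{ak}$ on $\widetilde I_l$. The endpoints of these two intervals differ by at most $C\ell_lV/\kappa$. Together with (\ref{second}), this shows that $\widetilde\chi-\chi$, which depends on $x$ only, is bounded by $C\sigma V/\kappa$ on $I_l\cup\widetilde I_l$.

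Let $h=\varphi_k+z^\top\nu_k$. The contribution of the pair to (\ref{goal}) is $K^{-1}$ times
\[
\sum_{i,j}\Big[\psi_k(u_{ijk}-h)\widetilde\chi\one_{\widetilde I_l}-\psi_k(u_{ijk})\chi\one_{I_l}+E\{f_{ijk}(0)\widetilde r_k\chi\one_{I_l}\}\Big],
\]
with all functions evaluated at $\bW_{ij}$. We split this sum over the core and the gaps at $s\in\{l-1,l\}$, and into mean and centered parts.

\emph{Mean on the core.} By (A1), the conditional mean of $\psi_k(u_{ijk}-h)$ is $-f_{ijk}(0)h+O(h^2)$. The integrand is therefore bounded by a constant times $|h-\widetilde r_k||\chi|+|h||\widetilde\chi-\chi|+h^2|\widetilde\chi|$. Here $|h|\lesssim\sigma V(1+|z|)$, and $|h-\widetilde r_k|\lesssim\sigma V^2/\kappa$ by (\ref{second}). By (A2) and (\ref{scales}), the total is at most $Cn\ell_l\sigma^2V^2(\kappa^{-1}+\sigma)\lesssim vV^2/\kappa$.

\emph{Mean on a gap.} The gap has length at most $Cd_sV/\kappa$. On it $|h|+|\widetilde r_k|\lesssim\osig_sV(1+|z|)$, and $\sigma\le\osig_s$. The total is at most $Cnd_s\osig_s^2V^2/\kappa=CvV^2/\kappa$.

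\emph{Centered parts.} On the core the random summand equals
\[
\psi_k(u)(\widetilde\chi-\chi)+\{\psi_k(u-h)-\psi_k(u)\}\widetilde\chi .
\]
The first term contributes at most $C\sigma(V/\kappa)\zeta(I_l)\lesssim vV^2/\kappa$. The second term and the gaps together contribute at most $CM(V)$, where
\[
M(y)=\sigma\zeta_{lk}(C\sigma y)+\sum_{s\in\{l-1,l\}}\ \sum_{l'\in\{s,s+1\}}\osig_s\,\zeta^*\big(\{x\in I_{l'}:|x-t_s|\le Cd_sy/\kappa\}\big).
\]
This function is nondecreasing. Lemma \ref{emp} gives $EM(y)^2\lesssim v^2y(\sigma+\kappa^{-1})\lesssim v^2y/\kappa$. Since $V\ge1$,
\[
M(V)\le V\sum_{b\ge0}2^{-b}M(2^{b+1}),
\]
and the Cauchy--Schwarz inequality yields $EM(V)\lesssim v\kappa^{-1/2}$.

None of these bounds depends on the candidate. Summing over the at most $2K\pi_a$ pairs proves (\ref{goal}). \fin

\pf{Theorem \ref{main}} Take $C_0=4/c_1$. Since $\langle r,r\rangle=nK^{-1}\dot\tth^\top\LL_n\dot\tth$, Lemma \ref{gram} shows that $\LL_n$ is invertible. Let $r^\circ\in\mathcal T$ correspond to $\dot\tth=\LL_n^{-1}n^{-1}\sum_i\bU_i$. It solves $\langle r^\circ,r\rangle=\Sc(r)$ for all $r\in\mathcal T$, so its coordinates are $\omega^\circ=\bG^{-1}\mathbf s$. Lemmas \ref{gram} and \ref{lin} give
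\[
\max_aE(|\widehat\omega_a-\omega_a^\circ|\one_\Omega)\lesssim\kappa^{-1/2}.
\]
For any element of $\mathcal T$, each entry of $\bD_n^{-1}\dot\tth$ is a combination of at most four coordinates $\omega_a$ with bounded coefficients. The entries for $t_s$, $\alpha_k$ and $\gga_k$ are $\omega^T_s$, $\omega^H_{0k}$ and $\omega^Z_k$. The entry for $\beta_{lk}$ is the difference of the end values on $I_l$ divided by $\sigma_l$. For $\widehat r$ these entries equal those of $\bD_n^{-1}(\widehat\tth-\tth_0)$, except that the slope entries differ by $O(V_l^2/\kappa)$ according to (\ref{second}). This proves (i).

For (ii), write $\mathbf s_a=\sum_i\mathbf s_{ai}$ as a sum of independent centered subject terms. For a pair $(l,k)$ carrying $\chi_a$ and for $b=2,3$, (A2) and (A3) give
\[
\sum_iE\Big|v^{-1}\sum_j\psi_k(u_{ijk})\chi_{ak}(\bW_{ij})\one(X_{ij}\in I_l)\Big|^b\lesssim v^{-1}n\ell_l\sigma_l^b=\sigma_l^{b-2}\lesssim\kappa^{2-b}.
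\]
By Minkowski's inequality, $\sum_iE|\mathbf s_{ai}|^b\lesssim\kappa^{2-b}$. The linear part of $\bw^\top\bD_n^{-1}(\widehat\tth-\tth_0)$ has variance $\varrho^2$. By Lemma \ref{gram} it is a combination of the $\mathbf s_a$ whose coefficients have a bounded absolute sum. Another use of Minkowski's inequality shows that $\varrho\lesssim1$ and that the third absolute moments of its subject terms sum to at most $C/\kappa$.

By the Berry--Esseen inequality for independent summands, part (i) and Markov's inequality, the distance in (ii) is at most
\[
C\{\kappa^{-1}\varrho^{-3}+y+\kappa^{-1/2}(\varrho y)^{-1}+\kappa^{-2}\}\qquad\text{for every }y>0 .
\]
Choose $y=(\kappa\varrho^2)^{-1/4}$. As $\varrho\lesssim1$, this proves (ii) when $\kappa\varrho^3\ge1$. Otherwise the bound is trivial.

For (iii), apply (\ref{event}) and Lemma \ref{local} with $p=\min(4yL,c_1\kappa^2)$, $y\ge1$. They give $\|\bD_n^{-1}(\widehat\tth-\tth_0)\|_\infty\lesssim(yL)^{1/2}$ outside an event of probability at most $C(y^{-1}+\kappa^{-2})$. \fin

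\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{select}}
\pf{Corollary \ref{cor}} Let $\bw$ be supported on the kink coordinates. By Theorem \ref{main}(ii), it suffices to bound $\varrho/|\bw|$ away from zero. Define $r^w\in\mathcal T$ by $\langle r^w,r\rangle=v\sum_sw_s\omega^T_s$ for all $r\in\mathcal T$. Then $\varrho^2=\mathrm{Var}\,\Sc(r^w)/v^2$. Test the definition with $\omega^T=\bw$ and all other coordinates zero. Lemma \ref{gram} and the Cauchy--Schwarz inequality give $\langle r^w,r^w\rangle\gtrsim v|\bw|^2$. Condition (a) says that $\mathrm{Var}\,\Sc(r)\ge cv\langle r,r\rangle$, which settles that case.

Under (b), $f_{ijk}(0)$ is a constant for each $k$, and $\Delta_{sk}$ does not depend on $k$. Each $r^w_k$ is orthogonal in $L^2(\mu)$ to the hats and to $z$, while $r^w_k-r^w_1$ lies in their span. Hence $r^w_k=r^w_1$ for all $k$, and
\[
\Sc(r^w)=\sum_{i,j}r^w_1(\bW_{ij})\,\bar\psi(a_i+e_{ij}).
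\]
Here $\bar\psi$, the average of the $K$ quantile scores, is monotone and drops by one over a fixed bounded interval. So $E\,\mathrm{Var}\{\bar\psi(a_i+e_{ij})\mid a_i\}$ is bounded away from zero. Conditioning on the covariates and on the $a_i$ gives $\mathrm{Var}\,\Sc(r^w)\ge c'\langle r^w,r^w\rangle$ for a fixed $c'>0$. This suffices because $v$ is bounded. \fin

\pf{Proposition \ref{select}} Apply Lemma \ref{match} and (\ref{event}) with $p=\lambda/(C_1v)$. \fin

\subsection{Proof of Theorem \ref{lower}}
Take intervals $J$ with disjoint interiors, and on each a tent function $b_J$ of height one that vanishes outside $J$. Given a curve $g_0$, let
\[
Y_{ij}=g_0(X_{ij})+\sum_Jb_J(X_{ij})\eta_{iJ}+\Big\{1-\sum_Jb_J(X_{ij})^2\Big\}^{1/2}e'_{ij}.
\]
Under $P_0$, the $\eta_{iJ}$ and $e'_{ij}$ are independent standard normal variables, independent of the design. Under $P_J$, the variables $\eta_{iJ}$ of that one interval have mean $a$, where $|a|\le1$. Then $P_J$ is a Gaussian model with $g=g_0+ab_J$.

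The data are a function of the design, of the $e'_{ij}$, and of those $\eta_{iJ}$ for which subject $i$ visits $J$. It is enough to bound distances between the laws of these variables. Their likelihood ratio is $\mathcal R_J=\prod\exp(a\eta_{iJ}-a^2/2)$, the product being over the subjects that visit $J$. For $J\ne J'$, $E_0\mathcal R_J\mathcal R_{J'}=1$. Also
\[
E_0\mathcal R_J^2=\prod_i\{1+(e^{a^2}-1)P(i\text{ visits }J)\}\le e^{2a^2\mathcal N(J)}.
\]
The uniform mixture $\bar P$ of $R$ of the laws $P_J$ therefore satisfies
\begin{equation}\label{tv}
\mathrm{TV}(\bar P,P_0)\le\tfrac12\Big\{R^{-1}\max_J\big(e^{2a^2\mathcal N(J)}-1\big)\Big\}^{1/2}.
\end{equation}

(i) Put $a^2=\kappa^2v/(nd)\le1$ and $m_1=m-2$. Let $g_0$ be the polygon taking the values $0$ and $a$ alternately at $0,1/m_1,\dots,1$. It has $m-3$ kinks. Pack intervals of length $2d$ into the second fifth of each of its first $\lceil m_1/2\rceil$ segments. This gives $R\ge1/(40d)$ \emph{left} intervals, all inside $[0,1/2-1/(10m_1)]$. Their reflections about $1/2$ are the \emph{right} intervals. Use symmetric tents.

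Each curve $g_0+ab_J$ has $m$ kinks, smallest segment length $d$, and no segment longer than $1/m_1\le3/m$. Over the three kinks of the tent, the minimum of $\Delta_s^2d_s^3$ is $a^2d$. At a kink of $g_0$ this quantity is at least $(2am_1)^2(5m_1)^{-3}\ge a^2d$. So every model has the prescribed value of $\kappa$.

Let $s-1$ be the number of kinks of $g_0$ in $(0,1/2)$. Then $t_s\le1/2-1/(10m_1)$ for a left interval, and $t_s\ge1/2$ for a right one. By (\ref{design}), $2a^2\mathcal N(J)\le4A\kappa^2\le\frac12\log(1/d)$. By (\ref{tv}), the left and right mixtures are within total variation distance $\sqrt{40}\,d^{1/4}$ of each other. An estimator with error below $1/(20m)$ identifies the side, and the two error probabilities of any test between the mixtures sum to at least $1-\sqrt{40}\,d^{1/4}$. This proves (i).

(ii) Take $g_0=g$, and let $J$ be the short side of $s$. Slide vertex $s$ into $J$ along the line of the long side, through the horizontal distance $\delta=c_2\osig_s/\Delta_s$, where $c_2\le\min\{1/4,1/(2B)\}$. By (\ref{scales}), $\delta\le d_s/4$. The new curve is $g+ab_J$ for a tent $b_J$, with $|a|=c_2\osig_s\le1$.

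The slope change at $s$ is multiplied by $d_s/(d_s-\delta)$. If the other end of $J$ is a kink, its slope change has size at least $\osig_s/d_s$, because $\kappa\ge1$. It is altered by $|a|/(d_s-\delta)\le\osig_s/(2d_s)$. So the new curve has the stated properties.

Since $2a^2\mathcal N(J)\le2Ac_2^2$, (\ref{tv}) with $R=1$ gives $\mathrm{TV}(P_J,P_0)\le1/2$ for small $c_2$. The two values of $t_s$ differ by $\delta$. Hence every estimator has error at least $\delta/2$ with probability at least $1/4$ in one of the two models. \fin

\end{document}
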